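# Kullback-Leibler Optimism and the Minimax Regret of Every Connectivity Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the difficulty of average-reward reinforcement learning depends on the graph of possible transitions, and whether an agent must know this graph to profit from it. For every strongly connected graph $G$ with loops, we determine, up to universal constant factors, the minimax regret over the Markov Decision Processes (MDPs) of diameter at most $D$ whose transitions follow $G$. The result holds for polynomially large horizons $T$ and sufficiently many actions $A$; a constant number suffices when degrees are bounded. For symmetric graphs, the minimax regret is of order $\sqrt{D\Lambda AT}$, where $\Lambda$ is the largest number of states that can be left out of a connected set passing within distance $\sqrt D$ of every state. A single algorithm attains the minimax regret of all these classes without knowing $G$ or $D$. It is the KL-UCRL algorithm of Filippi, Cappé and Garivier (2010), with confidence radii recalibrated from its own visit counts.

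## 1 Introduction

An agent that learns to control an unknown MDP with $S$ states, $A$ actions and diameter $D$ suffers, in the worst case, a regret of order at least $\sqrt{DSAT}$ after $T$ steps [11]. This bound is matched up to logarithmic factors [6, 19, 20]. In most models of interest, however, a state leads to only a few others, and the worst case over all MDPs need not describe the worst case for a given pattern of transitions.

Filippi, Cappé and Garivier [10] drew attention to this point. Their algorithm KL-UCRL replaces the $L^1$ confidence balls of UCRL2 [11] by Kullback-Leibler (KL) balls. Unlike the earlier KL policy of [8], it is not told which transitions are possible. They observed large gains on MDPs with reduced connectivity, which their regret bound, of order $DS\sqrt{AT\log\log T}$, does not reflect. Their experiments raise two questions. Which connectivity patterns make learning easier, and by how much? And how much of this advantage is available to an agent that does not know the pattern?

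Later work gives partial answers. The analysis of KL-UCRL in ergodic MDPs was refined in [17] using variances of the bias function. The bounds of [7] involve local diameters and supports, and those of [19] involve the cumulative variance. A class of birth-and-death processes is treated in [1]. These bounds do not identify the minimax regret of a given graph, and all contain logarithmic factors in $T$. Such factors were recently removed for unstructured episodic MDPs [18]. Structure has mostly been studied through the logarithmic regret of a fixed model [5, 8, 15]. Indeed, it is argued in [15] that minimax bounds say little about structure, because the hardest MDPs comply with many structures.

In this paper, we answer both questions up to universal constants. To a directed graph $G$ we associate a number $\kappa(G,D)$, defined by a variational problem, and we show that the minimax regret of the corresponding class is of order $\kappa(G,D)\sqrt{AT}$. The lower bound applies to agents that know $G$ and $D$. The upper bound is attained by a version of KL-UCRL that knows neither. Depending on the graph, the rate ranges from $\sqrt{DAT}$ to $\sqrt{DSAT}$. For symmetric graphs we solve the variational problem in terms of connected domination at distance $\sqrt D$.

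To avoid logarithmic factors, the confidence level of a state-action pair must become constant once the pair has been visited often enough. This idea comes from the bandit algorithm MOSS [2]; see [14] for a KL version and [18] for episodic MDPs. The difficulty here is that the right threshold varies from pair to pair, and depends on the unknown graph and bias. Our main observation is that a short run of ordinary KL-UCRL computes these thresholds: its visit counts, once rescaled, behave like an optimal experimental design.

Section 2 presents the model, and Section 3 the algorithm. Section 4 states the results and proves the upper bounds. Section 5 gives examples and Section 6 a discussion. The lower bound and the formula for symmetric graphs are proved in the appendices.

## 2 Markov Decision Processes and their graphs

An MDP $\mathbf M$ has a state space $\mathcal X$ of size $S\ge2$ and $A$ actions. When the pair $z=(x,a)$ is played, the reward lies in $[0,1]$ and has mean $r_z$, and the next state has law $p_z$. We write $X_t,z_t,R_t$ for the state, pair and reward at time $t\geq 0$. In a formula involving $z$, the letter $x$ denotes its state.

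For a probability vector $p$ and a function $v$, let $pv$ and $\mathrm{sd}_p(v)$ be the mean and standard deviation of $v$ under $p$. Put $\mathrm{sd}_z=\mathrm{sd}_{p_z}$, $\mathrm{sp}(v)=\max v-\min v$ and $y^\pm=\max(\pm y,0)$. The letters $c,C$ denote positive universal constants that may change from line to line.

We assume that the diameter is at most $D$: from any state, any other can be reached in expected time at most $D$. Then there is a *bias* $h$, which we fix, such that the gaps
$$\Delta_z=\rho^*+h(x)-r_z-p_zh$$
are nonnegative and vanish for some action at each state [16]. Here $\rho^*$ is the optimal average reward. The regret $\mathrm{Regret}_T=\sum_{t<T}(\rho^*-R_t)$ satisfies
$$\mathbb E\,\mathrm{Regret}_T\le \mathbb E\sum_{t<T}\Delta_{z_t}+\mathrm{sp}(h).\tag{1}$$
Optional stopping gives, for any function $F$ and any $\lambda\geq0$,
$$p_zF-F(x)\le\lambda\ \text{ for all } z\quad\Longrightarrow\quad \mathrm{sp}(F)\le\lambda D.\tag{2}$$
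Since $p_zh-h(x)\le1$, we have $\mathrm{sp}(h)\le D$.

A measure $\mu$ on pairs is *invariant* if $\sum_a\mu_{y,a}=\sum_z\mu_zp_z(y)$ for all $y$. For such $\mu$ and any function $u$,
$$\sum_z\mu_z\,\mathrm{sd}_z(u)^2=\sum_z\mu_z\big(u(x)^2-(p_zu)^2\big)\le2\,\mathrm{sp}(u)\sum_z\mu_z\big(p_zu-u(x)\big)^+,\tag{3}$$
as one sees by normalizing $\max u=0$. Put $\sigma_z=1+\mathrm{sd}_z(h)$ and define
$$\mathcal C(\mathbf M)=\max_\mu\sum_z\sigma_z\sqrt{\mu_z},$$
where the maximum is over invariant probability measures. By (3) and Cauchy-Schwarz, $\mathcal C(\mathbf M)\le\sqrt{SA}\,\big(1+\sqrt{2\,\mathrm{sp}(h)}\big)$.

A *connectivity graph* $G$ is a strongly connected directed graph on $\mathcal X$ with a loop at every state. Let $\Gamma$ be its maximal out-degree, loop included. An MDP is *carried by* $G$ if $p_z(y)>0$ only when $(x,y)$ is an arc. Let $\mathcal M(G,D,A)$ be the class of MDPs with $A$ actions and diameter at most $D$ that are carried by $G$. Its minimax regret is
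$$\mathcal R^*_T(G,D,A)=\inf_{\text{agents}}\ \sup_{\mathbf M\in\mathcal M(G,D,A)}\mathbb E\,\mathrm{Regret}_T .$$

We now define $\kappa$. Call a function $h$ *admissible* if some MDP of diameter at most $D$ carried by $G$, with any number of actions, satisfies $p_zh-h(x)\le1$ for all $z$. Such an MDP is a *witness* for $h$. A *circulation* is a nonnegative function $f$ on the arcs with $\sum_yf(x,y)=\sum_yf(y,x)$ for all $x$. The pair $(h,f)$ is *feasible* if $h$ is admissible and
$$\sum_{x,y}f(x,y)\le1,\qquad\sum_x|\partial_f(x)|\le2,\qquad\text{where }\ \partial_f(x)=\sum_yf(x,y)\big(h(y)-h(x)\big).$$
For $D$ at least the graph diameter $\mathrm{diam}(G)$, set
$$\Phi(h,f)=\sum_x\Big(\sum_yf(x,y)\big[1+(h(y)-h(x))^2\big]\Big)^{1/2},\qquad \kappa(G,D)=\sup_{(h,f)\text{ feasible}}\Phi(h,f).$$
Centering $h$ and using (2), every feasible pair satisfies
$$\sum_{x,y}f(x,y)(h(y)-h(x))^2=-2\sum_xh(x)\partial_f(x)\le2D.\tag{4}$$
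In particular, $\kappa(G,D)\le\sqrt{3DS}$.

## 3 The calibrated KL-UCRL algorithm

### 3.1 The algorithm

Let $N_t(z)$ be the number of visits to $z$ before time $t$. Let $\hat r_z$ and $\hat p_z$ be the empirical reward and transition vector. Given the horizon $T$, put
$$\beta=144(S+5)\log(T+1),\qquad T_0=\lfloor T/\beta^2\rfloor,\qquad n_0=\big\lceil\beta^{-1}(T/SA)^{2/3}\big\rceil .$$
The first $T_0$ steps form the *pilot*, which determines the thresholds $w_z=\max(N_{T_0}(z),n_0)$. A pair visited $n$ times receives the radius
$$\epsilon_z(n)=\frac\beta n\,\min\Big(1,\sqrt{\frac{w_z}n}\Big),\qquad\epsilon_z(0)=\infty .$$
During the pilot, $n\le w_z$ holds automatically. The radius is then $\beta/n$, which has the same form as in [10].

**Algorithm 1 (calibrated KL-UCRL).** Episode $k$, starting at time $t_k$, proceeds as follows.

1. For every pair, set $\epsilon_z=\epsilon_z(N_{t_k}(z))$ and $\tilde r_z=\min(2,\hat r_z+\sqrt{\epsilon_z})$.
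2. Find $\rho_k$ and $h_k$ such that, for all $x$,
$$\rho_k+h_k(x)=\max_a\Big(\tilde r_z+\max_{q:\,KL(\hat p_z,q)\le\epsilon_z}qh_k\Big).\tag{5}$$
3. Follow a maximizing policy $\pi_k$ until the pair $z$ about to be played has already been played $\max(1,N_{t_k}(z))$ times in the episode.

Each ball is compact and contains a vector of full support, so (5) has a solution by the vanishing discount argument. The inner maximum is computed by the line search of [10]. As in that paper, the analysis treats (5) as solved exactly.

The episode rule has two standard consequences [11]. There are at most $K=CSA\log T$ episodes. At the $i$-th visit to a pair, the count $n$ in use satisfies $n\vee1\ge i/2$.

### 3.2 Linear functions on a KL-ball

We need two properties of the KL divergence. Inequalities of the first kind were used for KL-UCRL in [17].

**Lemma 1.** *(a) Suppose that $\|\sqrt p-\sqrt q\|_2^2\le e$, which holds if $KL(p,q)\le e$ or $KL(q,p)\le e$. Then, for all $v$,*
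$$|(q-p)v|\le2\sqrt e\,\mathrm{sd}_p(v)+e\,\mathrm{sp}(v),\qquad \mathrm{sd}_q(v)\le\sqrt{q(v-pv)^2}\le\mathrm{sd}_p(v)+\sqrt e\,\mathrm{sp}(v).$$
*(b) For all $p,v$ and $e>0$, there is $q$ with $KL(p,q)\le e$ and*
$$qv\ge pv+\sqrt e\,\mathrm{sd}_p(v)-e\,\mathrm{sp}(v)/2 .$$
*Moreover, $KL(p',q)\le6e'$ whenever $e'\ge e$ and $KL(p',p)\le e'$.*

*Proof.* Assume $pv=0$. For (a), write $q-p=2\sqrt p(\sqrt q-\sqrt p)+(\sqrt q-\sqrt p)^2$ and apply Cauchy-Schwarz. Then apply the triangle inequality to $\|\sqrt q\,v\|_2$.

For (b), take $q=p$ if $\mathrm{sd}_p(v)=0$. Otherwise take $q=p(1+\theta v)$ with $\theta=\min\big(\sqrt e/\mathrm{sd}_p(v),\,1/(2\,\mathrm{sp}(v))\big)$. Then $qv=\theta\,\mathrm{sd}_p(v)^2$, which gives the lower bound. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$,
$$KL(p',q)\le KL(p',p)-\theta\,p'v+\theta^2p'v^2 .$$
For $p'=p$ this is at most $e$. In general, (a) bounds it by $(1+\frac52+\frac94)e'$. ∎

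## 4 Regret bounds

### 4.1 Theoretical results

The first result bounds the regret in each individual MDP.

**Theorem 1.** *There are universal constants $c_0,C$ such that, for every MDP of diameter at most $D$ and every $T\ge2$ with $T\ge c_0D^3S^4A\log^5T$, Algorithm 1 satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le C\,\mathcal C(\mathbf M)\sqrt T .$$
*Moreover, for each fixed $\mathbf M$, its expected regret is $O(\log T)$ as $T\to\infty$.*

The second result shows that knowing the graph cannot improve on Algorithm 1 by more than a constant factor.

**Theorem 2.** *There is a universal polynomial $Q$ such that the following holds for every connectivity graph $G$, every $D\ge\mathrm{diam}(G)$ and every $T\ge Q(D,S,A)$.*

*(i) If $A\ge2\min(S,\Gamma^2)$, then*
$$c\,\kappa(G,D)\sqrt{AT}\ \le\ \mathcal R^*_T(G,D,A)\ \le\sup_{\mathbf M\in\mathcal M(G,D,A)}\mathbb E\,\mathrm{Regret}_T(\text{Algorithm 1})\ \le\ C\,\kappa(G,D)\sqrt{AT}.$$
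*The upper bound holds for all $A$.*

*(ii) For every $A\ge2$, the expected regret of Algorithm 1 on $\mathcal M(G,D,A)$ is at most $C\,\mathcal R_T^*(G,D,2A)$.*

The third result computes $\kappa$ when $G$ is symmetric, that is, undirected. An *$\ell$-backbone* is a connected set of states $B$ such that every state is within distance $\ell$ of $B$. Put
$$\Lambda_\ell(G)=S-\min\{|B|: B\text{ is an }\ell\text{-backbone}\}.$$

**Theorem 3.** *Let $G$ be symmetric, $D\ge64\,\mathrm{diam}(G)$ and $\ell=\lfloor\sqrt D\rfloor$. Then*
$$c\,D\,\Lambda_\ell(G)\le\kappa(G,D)^2\le C\,D\,\Lambda_\ell(G).$$
*For $A\ge2\Gamma$ and $T\ge Q(D,S,A)$, both $\mathcal R^*_T(G,D,A)$ and the worst-case regret of Algorithm 1 are within universal constant factors of $\sqrt{D\,\Lambda_\ell(G)\,AT}$.*

### 4.2 Proof of Theorem 1

Put $\gamma=\beta/144$ and $m_z=\beta^2w_z$. For $n\ge1$ we have $\sqrt{\epsilon_z(n)}\le m_z^{1/4}n^{-3/4}$, with equality when $n\ge w_z$. By taking $c_0$ large, we may assume that
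$$T\ge c_1D^3\beta^3SA\log^2T,\qquad n_0\ge c_1D^2\beta,\qquad \beta^2DSA\,n_0\le T,\tag{6}$$
where $c_1$ is as large a universal constant as needed.

We represent the outcomes of each pair by an i.i.d. sequence, read in order. Let $\xi_{z,n}$ be the value of $\hat r_z-r_z+(\hat p_z-p_z)h$ after $n$ outcomes. Let $\mathcal G_t$ be the event that, at all times $s\le t$, every visited pair satisfies
$$KL(\hat p_z,p_z)\le\gamma/N_s(z),\qquad(\hat r_z-r_z)^2\le\gamma/N_s(z).$$
For a given count $n$, the first inequality fails with probability at most $(n+1)^Se^{-\gamma}$ [9, Theorem 11.2.1]. The second fails with probability at most $2e^{-2\gamma}$, by Hoeffding's inequality. Hence $\mathbb P(\mathcal G_T)\ge1-T^{-2}$.

**Step 1: the bonus in one episode.** Fix an episode $k$ and assume $\mathcal G_{t_k}$. Every ball contains some $q_z$ with $\|q_z-p_z\|_1\le1/D$. Indeed, we may take $p_z$ if $N_{t_k}(z)\le w_z$, and $\hat p_z$ otherwise, by Pinsker's inequality and (6).

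Equation (5) gives $\rho_k\le2$ and $q_zh_k-h_k(x)\le2$. Hence $p_zh_k-h_k(x)\le2+\mathrm{sp}(h_k)/(2D)$, and (2) yields $\mathrm{sp}(h_k)\le4D$.

Put $u_k=h_k-h$, normalized so that $0\le u_k\le5D$, and
$$g_k=\rho_k-\rho^*,\qquad V_k(z)=\mathrm{sd}_z(u_k)^2,\qquad b_k(z)=\tilde r_z-r_z+\max_q\,(q-p_z)h_k ,$$
where $q$ ranges over the ball. Subtracting the definition of $\Delta_z$ from (5) gives
$$u_k(x)-p_zu_k\ge b_k(z)-\Delta_z-g_k,\quad\text{with equality if }a=\pi_k(x).\tag{7}$$

**Lemma 2.** *On $\mathcal G_{t_k}$, we have $\underline b_k(z)-\frac{V_k(z)}{20D}\le b_k(z)\le\bar b_k(z)+\frac{V_k(z)}{20D}$, where, with $n=N_{t_k}(z)$,*
$$\begin{aligned}
\underline b_k(z)&=\tfrac12\sigma_z\sqrt{\gamma/w_z},&\bar b_k(z)&=C\sigma_z\sqrt{\tfrac\beta{n\vee1}}+\tfrac{CD\beta}{n\vee1}&&\text{if }n\le w_z,\\
\underline b_k(z)&=\tfrac12\sigma_z\sqrt{\epsilon_z(n)}-|\xi_{z,n}|,\quad&\bar b_k(z)&=C\sigma_z\sqrt{\epsilon_z(n)}+|\xi_{z,n}|&&\text{if }n>w_z.
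\end{aligned}$$

*Proof.* Write $V=V_k(z)$. We use $|\mathrm{sd}_z(h_k)-\mathrm{sd}_z(h)|\le\sqrt V$, and $\sqrt{eV}\le V/(20D)+5De$ for all $e\ge0$.

Suppose $n\le w_z$, and put $e=\gamma/w_z$. Then $\tilde r_z\ge r_z+\sqrt e$. The ball contains the vector given by Lemma 1(b) for $(p_z,h_k,e)$; when $n\ge1$, take $p'=\hat p_z$ and $e'=\gamma/n$. Thus
$$b_k(z)\ge\sigma_z\sqrt e-\sqrt{eV}-2De\ge\sigma_z\sqrt e-7De-V/(20D),$$
and $7D\sqrt e\le1/2$ by (6). The upper bound is trivial for $n=0$. For $n\ge1$ it follows from Lemma 1(a), since every $q$ in the ball satisfies $\|\sqrt q-\sqrt{p_z}\|_2^2\le4\beta/n$.

Suppose $n>w_z$, and put $\epsilon=\epsilon_z(n)\le\beta/n\le1$. Then
$$b_k(z)=\xi_{z,n}+\sqrt\epsilon+(\hat p_z-p_z)u_k+\max_q\,(q-\hat p_z)h_k.$$
By Lemma 1, the last term lies between $\sqrt\epsilon\,\hat s-2D\epsilon$ and $2\sqrt\epsilon\,\hat s+4D\epsilon$, where $\hat s=\mathrm{sd}_{\hat p_z}(h_k)$. The same lemma gives
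$$|\hat s-\mathrm{sd}_z(h)|\le\sqrt V+4D\sqrt{\gamma/n},\qquad|(\hat p_z-p_z)u_k|\le2\sqrt{\gamma V/n}+5D\gamma/n.$$
So $b_k(z)-\xi_{z,n}$ lies between $\sigma_z\sqrt\epsilon$ and $2\sigma_z\sqrt\epsilon$, up to an error of at most $V/(20D)+CD\beta/n$. Finally, $\sqrt\epsilon\ge\sqrt{\beta n_0}/n$, so (6) gives $CD\beta/n\le\sqrt\epsilon/2$. ∎

**Step 2: removing the variance terms.** The next two lemmas bound $V_k$ by the quantities we wish to control. Self-bounding arguments of this type are used in [4, 19, 21], and weighting failures of optimism by an occupancy measure appears in [18]. Let $\mu^*$ be an invariant probability measure supported on pairs with $\Delta_z=0$.

**Lemma 3.** *On $\mathcal G_{t_k}$, we have $g_k^-\le2\sum_z\mu_z^*\,\underline b_k(z)^-$. If all $\underline b_k(z)$ are nonnegative, then $g_k\ge\frac12\sum_z\mu^*_z\,\underline b_k(z)$.*

*Proof.* On the support of $\mu^*$, (7) and Lemma 2 give
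$$p_zu_k-u_k(x)\le g_k-\underline b_k(z)+V_k(z)/(20D).$$
Let $\bar V=\sum_z\mu_z^*V_k(z)$. Averaging gives $g_k\ge\sum_z\mu^*_z\underline b_k(z)-\bar V/(20D)$. By (3),
$$\bar V\le10D\Big(g_k^++\sum_z\mu_z^*\underline b_k(z)^-\Big)+\bar V/2 .$$
Together, these yield $g_k+g_k^+\ge\sum_z\mu^*_z\big(\underline b_k(z)-\underline b_k(z)^-\big)$, which implies both claims. ∎

Let $I_t$ be the indicator of $\mathcal G_t$. In sums over time, $k$ denotes the episode containing $t$.

**Lemma 4.** *For every $\tau\le T$,*
$$\mathbb E\sum_{t<\tau}I_t\big(\Delta_{z_t}+g_k^+\big)\le8KD+2\,\mathbb E\sum_{t<\tau}I_t\big(\bar b_k(z_t)+g_k^-\big).$$

*Proof.* Within an episode, the times with $I_t=1$ form an interval, and $I_t$ is known at time $t$. Telescoping gives, for $j=1,2$,
$$\mathbb E\sum_{t<\tau}I_t\big(p_{z_t}u_k^j-u_k(X_t)^j\big)\le K(5D)^j.\tag{8}$$
Let $U$ be the expectation on the right of the statement, and let $\mathcal V=\mathbb E\sum_{t<\tau}I_tV_k(z_t)$. We have
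$$V_k(z)\le p_zu_k^2-u_k(x)^2+10D\,(u_k(x)-p_zu_k)^+.$$
The equality in (7), Lemma 2 and (8) give $\mathcal V\le25KD^2+10DU+\mathcal V/2$. Thus $\mathcal V/(20D)\le\frac52KD+U$. Summing the equality in (7) now bounds the left side of the statement by $5KD+U+\mathcal V/(20D)$. ∎

**Step 3: the pilot finds the thresholds.** The expected counts of a trajectory that ends at its starting state form an invariant measure. Apply this to the first $\tau$ steps of the algorithm, followed by a fastest return to $X_0$. Apply it also to a closed tour that plays every pair. We obtain
$$\sum_z\sigma_z\sqrt{\mathbb EN_\tau(z)}\le\mathcal C\sqrt{\tau+D},\qquad\sum_z\sigma_z\le\mathcal C\sqrt{2DSA},\tag{9}$$
where $\mathcal C=\mathcal C(\mathbf M)$. In particular, $\mathcal C\ge\sqrt{SA/(2D)}$. With (6), this gives
$$D\beta SA\log T\le C\,\mathcal C\sqrt{\beta T_0}\le C\,\mathcal C\sqrt T.\tag{10}$$

**Lemma 5.** *We have*
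$$\mathbb E\sum_z\sigma_z\sqrt{m_z}\le C\,\mathcal C\sqrt T,\qquad\mathbb E\Big[I_{T_0}\sum_z\frac{\mu^*_z\sigma_z}{\sqrt{m_z}}\Big]\le\frac{C\,\mathcal C}{\sqrt T}.$$

*Proof.* The first bound follows from $\sqrt{m_z}\le\beta\sqrt{N_{T_0}(z)}+\beta\sqrt{n_0}$, (9) and (6).

For the second, note that during the pilot every pair is in the first case of Lemma 2. Lemma 3 shows that, whenever $t<T_0$ and $I_t=1$,
$$g_k\ge\frac{\sqrt\gamma}4\sum_z\frac{\mu^*_z\sigma_z}{\sqrt{w_z}}.$$
On the other hand,
$$\sum_{t<T_0}\bar b_k(z_t)\le C\sqrt\beta\sum_z\sigma_z\sqrt{N_{T_0}(z)}+CD\beta SA\log T.$$
Lemma 4, (9) and (10) therefore give
$$T_0\sqrt\gamma\ \mathbb E\Big[I_{T_0}\sum_z\frac{\mu^*_z\sigma_z}{\sqrt{w_z}}\Big]\le C\,\mathcal C\sqrt{\beta T_0}.$$
The factors $\sqrt\gamma$ and $\sqrt\beta$ cancel up to a constant. The claim follows from $m_z=\beta^2w_z$ and $\beta^2T_0\ge T/2$. ∎

**Step 4: estimation errors.** Fix $z$ and omit it from the notation. The variable $\Sigma_n=n\xi_n$ is a sum of $n$ centered i.i.d. terms, bounded by $2D$ and with variance at most $\sigma^2$. For $n\ge D^2$, we have $\mathbb E\Sigma_n^4\le7n^2\sigma^4$, so Doob's inequality gives
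$$\Big\|\max_{i\le n}|\Sigma_i|\Big\|_4\le3\sigma\sqrt n.\tag{11}$$

*Failures of optimism.* Let $Y=\sup_{n>w}\big(|\xi_n|-\frac12\sigma\sqrt{\epsilon(n)}\big)^+$ and $N^0=N_{T_0}(z)$. On $\mathcal G_{T_0}$, Lemma 1(a) gives, for all $n\ge w$,
$$|\Sigma_{N^0}|\le3\sigma\sqrt{\gamma w}\le\tfrac14\sigma(mn)^{1/4}.$$
Put $n_j=2^jw$ and $M_j=\max_{N^0\le n\le2n_j}|\Sigma_n-\Sigma_{N^0}|$. On $\mathcal G_{T_0}$,
$$Y\le\sum_{j\ge0}\frac1{n_j}\Big(M_j-\tfrac14\sigma(mn_j)^{1/4}\Big)^+.$$
Conditionally on the pilot, the unread outcomes are i.i.d., so (11) applies to $M_j$. Use $(y-a)^+\le\min(y,y^4/a^3)$ for $y\geq 0$ and $a>0$. The $j$-th term then has conditional expectation at most $C\sigma\min(n_j^{-1/2},n_j^{1/4}m^{-3/4})$. These bounds sum to at most $C\sigma/\sqrt m$.

Now $I_tg_k^-$ vanishes during the pilot, and $\underline b_k(z)^-\le Y_z$ always. Lemmas 3 and 5 give
$$\mathbb E\sum_{t<T}I_tg_k^-\le2T\,\mathbb E\Big[I_{T_0}\sum_z\mu^*_zY_z\Big]\le C\,\mathcal C\sqrt T.\tag{12}$$

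*Errors at the pairs played.* Let $n=2^jn_0$. At most $4n$ visits to $z$ use a count in $[n,2n)$, and there are none unless $N_T(z)\ge n$. Their terms $|\xi|$ sum to at most $4\cdot\mathbf 1\{N_T(z)\ge n\}\max_{i\le2n}|\Sigma_i|$. By Hölder's inequality, Markov's inequality and (11), the expectation of this sum is at most
$$C\sigma\sqrt n\,\min\big(1,\mathbb EN_T(z)/n\big)^{3/4}.$$
Summing over $j\geq0$ gives at most $C\sigma\sqrt{\mathbb EN_T(z)}$.

**Step 5: conclusion.** The remaining terms of $\bar b_k(z)$, summed over the visits to $z$, are at most $C\sigma_z(m_zN_T(z))^{1/4}+CD\beta\log T$. By Lemma 5, (9) and (10),
$$\mathbb E\sum_{t<T}\bar b_k(z_t)\le C\sum_z\sigma_z\Big(\mathbb E\sqrt{m_z}+\sqrt{\mathbb EN_T(z)}\Big)+CD\beta SA\log T\le C\,\mathcal C\sqrt T.$$
Insert this bound and (12) into Lemma 4. The failure of $\mathcal G_T$ contributes at most $2D/T$ to the expected sum of gaps. By (1), the first claim of Theorem 1 follows.

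For the second claim, fix $\mathbf M$ and let $T\to\infty$. Choose $\delta>0$ such that every recurrent class of every deterministic policy has gain either equal to $\rho^*$ or at most $\rho^*-\delta$. Let $\mathcal T$ be the set of times at which $I_t=1$ and $X_t$ lies in a recurrent class of $\pi_k$ of the second kind. It meets each episode in an interval. Telescoping the Poisson equation of that class, and then (5), gives
$$\delta\,\mathbb E|\mathcal T|-O(K)\le\mathbb E\sum_{t\in\mathcal T}(\rho^*-r_{z_t})\le\mathbb E\sum_{t\in\mathcal T}\big(b_k(z_t)+g_k^-\big)+O(K).$$
On $\mathcal G_t$, Pinsker's inequality gives $b_k(z)\le CD\sqrt{\beta/(n\vee1)}$, and Lemma 3 gives $g_k^-\le CD\sqrt{\gamma/n_0}=o(1)$. Hence
$$(\delta-o(1))\,\mathbb E|\mathcal T|=O\big(\sqrt{\mathbb E|\mathcal T|\log T}+\log T\big),$$
so $\mathbb E|\mathcal T|=O(\log T)$. Gaps vanish on recurrent classes of gain $\rho^*$, and each episode spends a bounded expected time in transient states. Thus (1) is $O(\log T)$. ∎

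### 4.3 Proof of Theorem 2

The following proposition is proved in Appendix A.

**Proposition 1.** *Let $(h,f)$ be feasible, and let $h$ have a witness with $A_0\le A-2$ actions. For $T$ larger than a universal polynomial in $D,S,A$,*
$$\mathcal R^*_T(G,D,A)\ge c\,\Phi(h,f)\sqrt{(A-A_0)T}.$$

Let $\mathbf M\in\mathcal M(G,D,A)$, let $\mu$ attain $\mathcal C(\mathbf M)$, and put $f(x,y)=\sum_a\mu_zp_z(y)$. The MDP is a witness for its own bias $h$. The drifts $p_zh-h(x)$ are at most $1$ and have mean zero under $\mu$, so $\sum_x|\partial_f(x)|\le2$. Thus $(h,f)$ is feasible, and Cauchy-Schwarz over the actions gives
$$\mathcal C(\mathbf M)\le\sqrt{2A}\,\Phi(h,f)\le\sqrt{2A}\,\kappa(G,D).$$
Theorem 1 now gives the upper bound in (i). Proposition 1, applied with $2A$ actions and $A_0=A$, gives (ii).

For the lower bound in (i), it suffices to show that every admissible $h$ has a witness with at most $\min(S,\Gamma^2)$ actions. Keeping one fastest deterministic policy per target leaves at most $S$ actions. Alternatively, at each $x$, use the extreme points of the polytope of laws $q$ on the successors of $x$ that satisfy $qh\le h(x)+1$. These have at most two atoms and are determined by their supports, so there are at most $\Gamma^2$ of them. Every action of a witness is a mixture of these points, so the diameter does not increase. ∎

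## 5 Examples

Under the hypotheses of Theorem 3, the minimax regret is of order $\sqrt{D\Lambda_\ell AT}$, with $\ell=\lfloor\sqrt D\rfloor$ and the following values.

| Graph | Order of $\Lambda_\ell$ |
|---|---|
| Complete graph, or star (the graph of *SixArms*) | $S$ |
| Any graph in which each state has at least three other neighbors | $S$ |
| Path (the graph of *RiverSwim*) | $\min(S,\sqrt D)$ |
| Ladder | $S$ |
| Cubic graph with $k$ edges, each subdivided by $n\geq1$ states | $k\min(n,\sqrt D)$ |
| Path made of $k$ segments of length $\ell$, with a leaf at each joint | $k+\sqrt D$ |

The second line holds because such a graph has a spanning tree with at least $S/4$ leaves [13]. In the fifth, a spanning tree of the cubic graph omits at least $k/3$ edges, and a backbone misses at most $2\ell$ inner states of each subdivided edge. The other lines follow by inspection.

Small degrees alone therefore bring no gain: a river with two lanes is as hard as the complete graph. The last two lines show that the answer is not determined locally. For $n=\ell$, both graphs have order $k$ junctions joined by segments of length about $\sqrt D$, yet one value is a product and the other a sum.

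Orientation can reduce the regret further. On the directed cycle with $D\ge2S$, let $\eta_x=h(x+1)-h(x)$. In a witness, leaving $x$ takes expected time at least $\eta_x$, and a full turn takes at most $2D$. Hence $\sum_x|\eta_x|\le4D$. A circulation takes the same value $J$ on all arcs other than loops, and feasibility gives $J\sum_x|\eta_x|\le2$. Therefore
$$\Phi\le\sqrt S+\sqrt J\sum_x|\eta_x|\le\sqrt S+\sqrt{8D}.$$
A single peak of height $D/2$, with $J=1/D$, gives $\Phi\ge\sqrt D$. For $A\geq 8$, the minimax regret is thus of order $\sqrt{DAT}$, a factor $\sqrt S$ below the general rate.

## 6 Discussion

### The pilot as an optimal design

The maximizer $\mu^\circ$ in the definition of $\mathcal C(\mathbf M)$ satisfies $\sum_z\mu_z\sigma_z/\sqrt{\mu^\circ_z}\le\mathcal C(\mathbf M)$ for every invariant probability measure $\mu$. This first-order condition is of Kiefer-Wolfowitz type [12]. Lemma 5 says that $m/T$ has, in expectation, the two properties of $\mu^\circ$ that the proof needs. The algorithm obtains them without solving the design problem explicitly.

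### The role of the KL divergence

Lemma 5 relies on the bonus being bounded both above and below by multiples of $\sigma_z/\sqrt n$. An $L^1$-ball can move mass of order $1/\sqrt n$ to the most valuable state, even when that state is not a successor. This is one of the defects identified in [10], and it invalidates the upper bound of Lemma 2. A KL-ball moves mass of order only $\beta/n$ to such a state, so missing arcs affect only lower-order terms.

### Limitations

The results concern expected regret at polynomially large horizons, and the constants are not optimized. When there are few actions relative to the degree, Theorem 2 compares Algorithm 1 only with the minimax regret for twice as many actions. For general directed graphs, $\kappa$ is given by its variational definition, and we do not have an analogue of Theorem 3.

## A The lower bound

We prove Proposition 1. Put $A_1=A-A_0$. In this appendix, $O(\cdot)$ hides a universal polynomial in $D,S,A$.

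**A reference chain.** For each arc, choose a simple cycle through it and give weight $1/(DS^3)$ to the arcs of that cycle. The sum $f_0$ of these circulations has mass at most $1/D$, and $\sum_x|\partial_{f_0}(x)|\le1$.

To $f+f_0$, add a loop of weight $|\partial_{f+f_0}(x)|$ at each $x$. The mass is now at most $5$. Add further loops to make it equal to $5$, and divide by $5$. The result can be written $\nu(x)\bar p_x(y)$, where $\bar p$ is an irreducible kernel carried by $G$ with stationary law $\nu$. It satisfies
$$|\bar p_xh-h(x)|\le1,\qquad \nu(x)\bar p_x(y)\ge\tfrac15\max\big(f(x,y),\,1/(DS^3)\big)\ \text{ on every arc}.$$
Let $\tau_x$ be the hitting time of $x$. For an arc $(x,y)$, Kac's formula gives $\bar p_x(y)\,\mathbb E_y\tau_x\le1/\nu(x)$. Hence all expected hitting times are at most $5DS^4$. The function $\varphi_x(y)=-\nu(x)\,\mathbb E_y\tau_x$ therefore has span $O(1)$, and
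$$\mathbf 1\{y=x\}-\nu(x)=\varphi_x(y)-\bar p_y\varphi_x.\tag{13}$$

**A family of MDPs.** Each state has the $A_0$ actions of the witness, with reward $0$. They guarantee that the diameter is at most $D$.

Each state also has $A_1$ *test actions*. Put $v=h/8$. An ordinary test action at $x$ draws $Y\sim\bar p_x$ and an independent Bernoulli reward $R$ with mean $\bar r_x=\frac12+v(x)-\bar p_xv\in[\frac38,\frac58]$. The variance $s_x^2$ of $R+v(Y)$ satisfies
$$64s_x^2\ge15+\mathrm{sd}_{\bar p_x}(h)^2\ge1+\bar p_x(h-h(x))^2.$$
Consequently,
$$\sum_xs_x\sqrt{\nu(x)}\ge\tfrac18\max\big(1,\Phi(h,f)/\sqrt5\big).\tag{14}$$

In the MDP $\mathbf M_\theta$, one test action $\theta_x$ at each state is *special*. Its reward and next state are independent, with densities $1+\lambda_x(R-\bar r_x)$ and $1+\lambda_x(v(Y)-\bar p_xv)$ with respect to the ordinary laws, where
$$\lambda_x=\frac1{s_x}\sqrt{\frac{A_1}{8\nu(x)T}}=O(T^{-1/2}).$$
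For $T$ polynomially large, $\lambda_xD\le1/2$. Then $\mathbf M_\theta\in\mathcal M(G,D,A)$, and the divergence from an ordinary outcome to a special one is at most $\lambda_x^2s_x^2$.

The quantity $r_z+p_zv-v(x)-\frac12$ is $0$ for ordinary test actions. It equals $\delta_x=\lambda_xs_x^2=O(T^{-1/2})$ for special actions, and is at most $-3/8$ for witness actions.

**Reduction to the special actions.** Fix an agent. Let $N(x)$ count its visits to $x$, and let $N^\circ$ count its witness actions. Sum (13) along the trajectory. Up to a telescoping sum and a martingale with increments $O(1)$, the result is $\sum_t(p_{z_t}-\bar p_{X_t})\varphi_x$. Hence
$$\mathbb E_\theta|N(x)-\nu(x)T|=O\big(\sqrt T+\mathbb E_\theta N^\circ\big).$$
Similarly, (13) shows that the stationary law of the policy $\theta$ is $\nu+O(T^{-1/2})$. It follows that
$$T\rho^*\ge\frac T2+\sum_x\delta_x\nu(x)T-O(1),$$
whereas
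$$\mathbb E_\theta\sum_{t<T}R_t\le\frac T2+D+\sum_x\delta_x\,\mathbb E_\theta N_T(x,\theta_x)-\frac38\,\mathbb E_\theta N^\circ.$$

Let $N'(x,a)$ count the plays of $a$ during the first $n_x=\lfloor\nu(x)T\rfloor$ visits to $x$. Then $N_T(x,a)\le N'(x,a)+|N(x)-\nu(x)T|+1$. For $T$ polynomially large, the term $\frac38\mathbb E_\theta N^\circ$ absorbs the resulting error $O(T^{-1/2})\,\mathbb E_\theta N^\circ$. We obtain
$$\mathbb E_\theta\mathrm{Regret}_T\ge\sum_x\delta_x\big(\nu(x)T-\mathbb E_\theta N'(x,\theta_x)\big)-O(1).$$

**Testing.** We use the bandit argument of [3] at each state. Fix $x$ and the other coordinates of $\theta$. Let $\mathbb P_a$ be the law, when $\theta_x=a$, of the history stopped after the $n_x$-th visit to $x$ or at time $T$. Let $\mathbb P_0$ be its law when no action at $x$ is special. The chain rule gives
$$KL(\mathbb P_0,\mathbb P_a)\le\frac{A_1}{8\nu(x)T}\,\mathbb E_0N'(x,a).$$
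By Pinsker's and Jensen's inequalities,
$$\frac1{A_1}\sum_a\mathbb E_aN'(x,a)\le\frac{n_x}{A_1}+\frac{n_x}4\le\frac34\,\nu(x)T.$$
The regret, averaged over uniform $\theta$, is therefore at least
$$\frac{\sqrt{A_1T}}{4\sqrt8}\sum_xs_x\sqrt{\nu(x)}-O(1).$$
Together with (14), this proves the proposition. ∎

## B Symmetric graphs

We prove Theorem 3. Loops are ignored in the graph-theoretic arguments, and $d=\mathrm{diam}(G)$.

In a rooted spanning tree, call a vertex *small* if it is not the root and its subtree has at most $\ell$ vertices. Let $N\geq1$ be the largest number of small vertices in a spanning tree of depth at most $16d$. We show that $\kappa^2/D$ and $\Lambda_\ell$ are both of order $N$.

### B.1 A feasible pair

Take a tree attaining $N$. Its small vertices form disjoint maximal subtrees. Consider one of them, with $k\le\ell$ vertices.

For a probability vector on its leaves, let $J_x$ be the mass of the leaves in the subtree of $x$. Choose the vector maximizing $\sum_x\log J_x$. All its entries are positive. By the Lagrange conditions, the sum of $1/J_x$ along a path from the top of the subtree to a leaf is the same for all leaves. Averaging with respect to the chosen vector shows that this sum equals $k$.

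Set $h=0$ outside the small vertices. For a small vertex $x$ with parent $x'$, set
$$h(x)=h(x')+a_x,\qquad a_x=\frac D{2kJ_x},\qquad f(x,x')=f(x',x)=\frac{k^2J_x^2}{2ND}.$$
Set $f=0$ elsewhere. Then $0\le h\le D/2$, and $h$ is nondecreasing away from the root.

A witness has one action for each tree neighbor. A move that raises $h$ by $a_x$ succeeds with probability $\min(1,1/a_x)$ and otherwise stays put. All other moves are deterministic. Any state is reached in expected time at most $32d+D/2\le D$.

The mass of $f$ is at most $\ell^2/D\le1$. Since $f(x,x')a_x=kJ_x/(4N)$, the drift $\partial_f$ vanishes at small vertices that are not leaves, and $\sum_x|\partial_f(x)|=1/2$. The pair is thus feasible. Finally, $f(x,x')a_x^2=D/(8N)$, so
$$\kappa(G,D)\ge\Phi(h,f)\ge\sqrt{DN/8}.\tag{15}$$
This witness uses at most $\Gamma$ actions.

### B.2 Decomposition into corridors

A *corridor* is a sequence of disjoint nonempty sets $L_1,\dots,L_n$, called layers, such that for $1<j<n$ all neighbors of $L_j$ lie in $L_{j-1}\cup L_j\cup L_{j+1}$. A *gate* is a vertex that forms a layer by itself. A gate is *narrow* if it has two adjacent layers and both are gates.

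**Lemma 6.** *There are at most $CN/\ell$ corridors such that all but $CN$ vertices are narrow gates of these corridors.*

*Proof.* We start with a counting fact. Suppose that $B$ is a $4\ell$-backbone with a spanning tree of depth at most $15d$. Then
$$S-|B|\le5N.\tag{16}$$
To see this, extend the tree by shortest paths, which gives depth at most $16d$. Vertices outside $B$ have height less than $4\ell$. At most $N$ of them are small. Each of the others lies less than $4\ell$ steps above a lowest non-small vertex. There are at most $N/\ell$ such lowest vertices, because their subtrees are disjoint and each contains at least $\ell$ small vertices. This proves (16).

If some vertex is within distance $4\ell$ of all others, (16) proves the lemma with no corridor. Assume the contrary, so that $d>4\ell$.

*Clusters.* In a breadth-first tree of $G$, call a vertex a *head* if its depth is a multiple of $\ell$ and its height is at least $\ell$. Assign each vertex to its nearest head ancestor, itself included. This defines at least two clusters, each with at least $\ell$ vertices and height less than $2\ell$. Two vertices of a cluster are thus joined within it by a path of at most $4\ell$ vertices.

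Let $G'$ be the adjacency graph of the clusters. Let $\mathcal T$ be a breadth-first tree of $G'$ from the root cluster. Its depth $\varrho$ is at most $d/\ell$.

Any spanning tree of $G'$ with the same root and depth at most $2\varrho+4$ has at most $5N/\ell$ leaves. Indeed, (16) applies to the union of its non-leaf clusters, since $4\ell(2\varrho+5)\le15d$.

*Few clusters branch.* Call a cluster *plain* if its neighbors in $G'$ are exactly its parent and one child in $\mathcal T$. Let $b$ be the number of other clusters, and $q$ the number of leaves of $\mathcal T$.

Let $W$ be the set of non-plain clusters that have exactly one child and are the only child of a non-root parent. Fewer than $q$ clusters have several children, and these have fewer than $2q$ children in total. Hence $b\le6q+|W|$.

Each $v\in W$ has a neighbor $u(v)$ other than its parent and child. The depth of $u(v)$ exceeds that of $v$ by at most one, so $u(v)$ is not a descendant of $v$. Draw an arrow from $v$ to $v'\in W$ if $v'$ is $u(v)$, or its parent, its grandparent or its child. There are no loops, and out-degrees are at most $4$. The underlying graph is therefore $9$-colorable, and has an independent set $I$ with $|I|\ge|W|/9$.

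Make $u(v)$ the new parent of each $v\in I$. Starting from $v\in I$, four parent steps either reach the root or lower the old depth by at least two. We thus obtain a spanning tree of depth at most $2\varrho+4$. The former parents of the elements of $I$ are distinct leaves of it. Consequently $q$ and $|I|$ are at most $5N/\ell$, and $b\le75N/\ell$.

*Corridors.* The plain clusters form at most $b$ maximal descending chains. In the subgraph of $G$ induced by a chain, choose a shortest path $P$ from its first cluster to its last, and let $n$ be its length. For $0<j<n$, let $L_j$ be the set of vertices at distance $j$ from the first cluster in this subgraph. These sets form a corridor, because only the two end clusters have neighbors outside the chain.

Following $\mathcal T$, join the ends of these paths and the heads of the non-plain clusters by at most $2b$ links. Each link lies in two adjacent clusters and has at most $8\ell$ vertices. The union of the paths and links meets every cluster, and has a spanning tree of depth at most $12\ell\varrho\le12d$.

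By (16), at most $5N+16\ell b\le CN$ vertices are not interior to one of the paths $P$. Every layer that is not a gate contains such a vertex, and it prevents at most three path vertices from being narrow. The ends of each corridor exclude two more. ∎

**Lemma 7.** *A $j$-backbone misses at most $2j$ gates of any corridor.*

*Proof.* Suppose that it misses $p\ge2$ gates. Removing them splits the other vertices into $p$ cyclically ordered, possibly empty parts, with no edges between parts. These are the sets between consecutive missing gates, and the exterior. The backbone is connected, so it lies in one part. A path from the opposite missing gate to that part passes through at least $p/2$ missing gates. Hence $p/2\le j$. ∎

Lemmas 6 and 7 give $\Lambda_\ell\le CN$. Conversely, the non-small vertices of a spanning tree form an $\ell$-backbone, so $N\le\Lambda_\ell$. Applying the two lemmas to a single vertex, which is a $d$-backbone, also gives $S\le CDN$.

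### B.3 Admissible functions along a corridor

**Lemma 8.** *Let $h$ be admissible, and let $v_0,\dots,v_q$ be the gates of a corridor, in order. With $h_i=h(v_i)$, we have $\sum_i|h_{i+1}-h_i|\le9D$.*

*Proof.* Let $s$ be the first index with $h_{s+1}\ge h_s$, and $e$ the last index with $h_{e-1}\ge h_e$. If one of them does not exist, or if $e\le s$, the sequence has at most two monotone pieces. Its variation is then at most $2D$. So assume $s<e$.

Call a function $F$ *tame at* $x$ if one of the following holds:

- $F(y)-F(x)\le h(y)-h(x)$ for all neighbors $y$;
- $F(y)\le F(x)$ for all neighbors $y$.

In either case, every action of a witness at $x$ satisfies $p_zF-F(x)\le1$.

Let block $i$ consist of $v_i$, $v_{i+1}$ and the layers between them. On blocks $s,\dots,e-1$, define $\phi=\min(h,h_{i+1})+c_i$. The constants are chosen so that $c_s=0$ and the definitions agree at the gates. Then $\phi(v_s)=h_s$ and
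$$\phi(v_{i+1})-\phi(v_i)=(h_{i+1}-h_i)^+.$$
The function $\phi$ is tame at every vertex of these blocks other than $v_s$ and $v_e$. Within block $i$, the first condition holds at $x$ if $h(x)\le h_{i+1}$, and the second holds otherwise. At a gate $v_i$, the neighbors in block $i-1$ satisfy both conditions.

Define $\psi$ in the same way, starting from $v_e$ and moving in the opposite direction. Put $F=\min(\phi,\psi)$ on these blocks, and $F=h$ elsewhere. Both $\phi$ and $\psi$ are at least $h$ at the gates, so $F=h$ at $v_s$ and $v_e$.

A minimum of two functions tame at $x$ is tame at $x$. Moreover, $F\le h$ on the first and last blocks, so $F$ is tame at $v_s$ and $v_e$. It is clearly tame outside the blocks. By (2), $\mathrm{sp}(F)\le D$.

Consequently, for every $j\in[s,e]$,
$$\sum_{s\le i<j}(h_{i+1}-h_i)^+\le D\qquad\text{or}\qquad\sum_{j\le i<e}(h_{i+1}-h_i)^-\le D.$$
Take the last $j$ for which the first inequality holds. Since $\mathrm{sp}(h)\le D$, the variation is at most $3D$ on $[s,j]$. If $j<e$, it is also at most $3D$ on $[j+1,e]$. The step between them and the two monotone ends contribute at most $3D$. ∎

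### B.4 End of the proof

Let $(h,f)$ be feasible, and put
$$\nu_x=\sum_yf(x,y),\qquad\mathcal E_x=\sum_yf(x,y)(h(y)-h(x))^2.$$
Then $\Phi(h,f)\le\sqrt S+\sum_x\sqrt{\mathcal E_x}$, and we know that $S\le CDN$. By (4) and Lemma 6, the vertices that are not narrow contribute at most $C\sqrt{DN}$ to the sum.

For a narrow gate $x$, let $\omega_x$ be the larger of its two increments $|h(y)-h(x)|$. Then $\mathcal E_x\le\nu_x\omega_x^2$. Lemmas 6 and 8 give $\sum_{x\text{ narrow}}\omega_x\le CDN/\ell\le CN\sqrt D$. By Hölder's inequality and (4),
$$\sum_{x\text{ narrow}}\sqrt{\mathcal E_x}\le\sum_{x\text{ narrow}}\mathcal E_x^{1/4}\nu_x^{1/4}\omega_x^{1/2}\le(2D)^{1/4}\big(CN\sqrt D\big)^{1/2}\le C\sqrt{DN}.$$
Thus $\kappa^2\le CDN$. With (15) and $N\le\Lambda_\ell\le CN$, this proves the formula for $\kappa$. The statement about regret follows from the upper bound in Theorem 2 and from Proposition 1, applied to the pair of Section B.1 with $A_0=\Gamma$. ∎
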